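# Randomized Gossip Kalman Filtering with Near-Centralized Accuracy in Nearly Linear Time over Obliviously Changing Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much gossip do $n$ sensors need to match the centralized Kalman filter when their links keep changing and their messages are short? Pairwise averaging needs order $n^2$ rounds in the worst case. We show that a nearly linear number is enough. The sensors have identifiers, a common clock, a bound $N\ge n$ and storage for $n$ packets. Their pairwise contacts must connect the network in every round and be independent of their random choices and measurements. The contacts are otherwise arbitrary and unknown. Each is a brief two-way dialogue carrying one data vector and polylogarithmically many control bits. In $O(\varepsilon^{-2}N\log^2N\log(N/\delta))$ rounds, with probability at least $1-\delta$, all sensors obtain the same weighted sum of the data, with every weight in $[1-\varepsilon,1]$. For a known, collectively detectable model with nonsingular process noise, $\tilde O(N/\eta)$ rounds per sample then give every sensor a steady-state error covariance at most $1+\eta$ times the centralized one. The model affects the number of rounds only through a logarithm, and every algorithm needs $\Omega(n)$ rounds in the worst case. For randomized gossip on changing connected graphs of bounded degree, $\tilde O(N^2/\eta)$ pairwise exchanges per sample suffice. On a ring, every algorithm needs $\Omega(n^2)$ exchanges and averaging needs $\Omega(n^3)$.

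## I. Introduction

In a wireless sensor network, many devices with little energy observe one process. The most accurate estimator is the centralized Kalman filter. It depends on the sensors only through two sums, one of information vectors and one of information matrices. Distributed filters try to reproduce its accuracy by exchanges between neighbors, using consensus [2], diffusion [3] or gossip [4], [5].

Qin, Wang, Shi and Kang [1] base their filters on the randomized pairwise averaging of [6], because it tolerates changes of topology. They assume that communication is fast enough for consensus between samples, and they identify the required number of iterations as a burden on the energy budget. This leads to a basic question: how many exchanges does near-centralized accuracy really require when the topology cannot be relied on?

Averaging over time-varying connected graphs takes $O(n^2\log\varepsilon^{-1})$ rounds [7]. The quadratic order is necessary for a broad class of schemes that store one number per node [8]. Momentum gives linear time on a fixed graph [9], and acceleration extends to slowly varying graphs [10]. Neither result covers arbitrary changes.

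Results on dynamic networks in distributed computing have the same order. Forwarding all measurements takes $O(n^2)$ rounds [11]. With polylogarithmic messages, the network coding bounds of [12] save only polylogarithmic factors, even if links last for polylogarithmically many steps. Against oblivious topology changes, [13] gives a subquadratic schedule, but it is centralized. The recent algorithm of [14] takes $O(nD_0)$ rounds when broadcasting takes $D_0$, which is again quadratic in the worst case. Sketches based on minima run in linear time at constant accuracy [15], [16]. However, accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ sketches, and the centralized estimate can have error $n^{-1/2}$. To our knowledge, no published distributed method with short messages reaches centralized accuracy on changing connected networks in $O(n^{2-c})$ rounds for any $c>0$.

Our starting point is that a filter does not need exact sums. It can afford to lose each measurement with small probability, provided that none is counted twice. A sensor may therefore send its partial sum to a distant sensor and give it up without an acknowledgment. It chooses the recipient among sensors that it was able to reach at a random time. If it can reach that recipient once more, the sum is delivered. Each recipient is reachable for the last time only once, so few choices of the time lead to a loss, whatever the topology does.

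The contributions are as follows.

1. We give a summation algorithm that runs in $\tilde O(N/\varepsilon^2)$ rounds and, with high probability, assigns every sensor a weight in $[1-\varepsilon,1]$ (Theorem 1). It assumes identifiers, a common clock, a bound $N\ge n$, two-way contacts, connected rounds and oblivious topology changes.
2. Under the same assumptions, we obtain a mean-square stable filter within a factor $1+\eta$ of the centralized one, at every sensor and in the matrix order (Theorem 2). The plant may be unstable and undetectable from each single sensor. We require collective detectability and nonsingular process noise. For sufficiently slow plants, one round per sample is enough.
3. For fixed $\eta$ and $N=O(n)$, we show that the dependence on $n$ is optimal up to logarithms. On a ring, the filters of [1] need almost $n$ times as many exchanges (Theorem 3).

Several ingredients have precedents. Merging data without duplication in dynamic graphs is studied in [17]. Forwarding from the symmetric difference of two packet sets, and counting components of idle links, appear in [18]. The search for the first missing packet is from [19]. Random cluster heads are familiar from [20], and random commitment times from coordinated attack [21]. What we believe to be new is the choice of recipients through uncongested contacts, together with its analysis in Lemmas 2–4.

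Section II states the models and problems. Section III treats summation and Section IV treats filtering. Section V gives examples and lower bounds, and Section VI concludes. The theorems are proved in the appendices.

**Notations:** $X'$ is the transpose and $X^+$ the pseudoinverse of $X$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\log$ for the binary logarithm. The symbol $\tilde O$ hides polylogarithmic factors in the parameters.

## II. Preliminaries and Problem Formulation

### A. System Model

The state $x(k)\in\mathbb R^m$ and the measurements satisfy
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\quad i=1,\dots,n.$$
The vectors $x(0)$, $w(k)$ and $v_i(k)$ are mutually independent, zero-mean and Gaussian, with covariances $\Pi_0$, $Q>0$ and $R_i>0$. We assume that $(A,C)$ is detectable, where $C$ stacks all the $C_i$.

### B. Communication Model

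A *contact* is a two-way dialogue between two sensors. Time is divided into *rounds* of at most $B$ contacts, listed in temporal order. Simultaneous contacts of disjoint pairs may be listed in any order. A round is *connected* if the pairs that meet in it form a connected graph on all the sensors.

**Assumption 1.** The sensors know $B$ and a bound $N\ge n$. They have distinct identifiers of $O(\log N)$ bits, independent random coins and a common clock that marks the rounds.

**Assumption 2 (oblivious changes).** The contact sequence, the coins and the plant variables $(x(0),w,v)$ are mutually independent.

**Assumption 3.** Every round is connected.

We take $N\ge512$ to be a power of two, and we order the sensors by identifier. The sensors do not know the contact sequence, and consecutive rounds need have nothing in common.

In the *randomized gossip model* of [1], [6], one contact occurs per tick, and there are $K$ ticks per sample. We use the version in which a uniformly chosen sensor calls a uniformly chosen neighbor in the current graph. Corollary 2 covers this model without Assumption 3.

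### C. Centralized Kalman Filter

Put
$$S_i=C_i'R_i^{-1}C_i,\quad S=\sum_iS_i,\quad u_i(k)=C_i'R_i^{-1}y_i(k),\quad h(X)=AXA'+Q.$$
The centralized error covariance converges to the matrix $P>0$ satisfying $P^{-1}=h(P)^{-1}+S$ [22]. With $F=(I-PS)A$, the steady-state filter is $\hat x_k=F\hat x_{k-1}+P\sum_iu_i(k)$. Since $I-PS=Ph(P)^{-1}$,
$$P=FPF'+(I-PS)Q(I-PS)'+PSP.\tag{1}$$
Choose $\theta\in(0,1]$ and $\gamma\ge1$ such that
$$\theta h(P)\le Q,\qquad h(P)\le\gamma P.$$
The last two terms of (1) then sum to at least $\theta P$. Hence, for $c\ge1$ and $l\ge1$,
$$F^lP(F^l)'\le(1-\theta)P,\qquad h^l(cP)\le c\gamma^lP,\tag{2}$$
where $h^l$ is the $l$-fold composition.

### D. Problems of Interest

1. How quickly can short messages aggregate the data of all sensors under unknown topology changes?
2. How much communication per sample guarantees near-centralized accuracy at every sensor?
3. Can any algorithm use substantially less?

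## III. Randomized Summation over Changing Networks

### A. The Algorithm

Sensor $j$ starts with a vector $z_j$. During the algorithm some sensors are *owners*, and each owner holds a partial sum called its *load*. The other sensors have zero load. Each phase roughly halves the number of owners by moving loads to randomly chosen *heads*.

Loads travel in *packets*. Every owner releases one packet per phase, labeled by its identifier. Sensors keep all the packets they receive until the phase ends. Every contact applies the following rule.

**Copy rule.** The two sensors find the smallest label $j^*$ that exactly one of them holds, and that packet is copied to the other. If they hold the same labels, then $j^*=\infty$ and nothing is copied.

A contact is *busy* if $j^*<\infty$ and *idle* otherwise. It is *$j$-free* if $j^*\ge j$. An idle contact is thus $j$-free for every $j$.

> **Algorithm 1: One pass, with an integer parameter $\Lambda\ge8$**
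>
> Initially every sensor $j$ is an owner with load $z_j$. Let $\bar p=\log N-8$.
>
> **Phases $p=0,\dots,\bar p-1$.** Put $\kappa=N/2^p$. The phase consists of $M=\Lambda\kappa$ *slots*, each of $D=192N/\kappa$ rounds.
>
> 1. Erase all packets. Each owner becomes a head with probability $1/16$, and each other sensor with probability $\kappa/(16N)$. Each owner $j$ draws a slot $\sigma_j$ uniformly from $\{1,\dots,M\}$. All these choices are independent.
> 2. At the start of slot $\sigma_j$, owner $j$ creates a *probe* labeled $j$. This probe is served at each $j$-free contact of the slot at which either sensor holds it. Afterwards both hold it. If either sensor is a head or holds an *answer* to the probe, both record as the answer that head's identifier or that existing answer. If the two sensors hold probes with several labels, only the smallest label is considered.
> 3. At the end of slot $\sigma_j$, owner $j$ releases its packet. If $j$ is not a head and holds an answer $v$ to its own probe, the packet contains its load and the address $v$, and $j$ ceases to be an owner. Otherwise the packet is empty. All probes and answers of the slot are then erased.
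> 4. At the end of the phase, each head adds to its load the contents of the packets that it holds and that are addressed to it. Every head becomes or remains an owner.
>
> **Final phase.** Erase all packets. Every owner releases a packet containing its load. After $16\Lambda N$ rounds, each sensor outputs the sum of the contents of its $16\Lambda$ packets with smallest labels, or of all its packets if it has fewer.

The empty packets make the pattern of busy contacts independent of the heads and probes.

Given $0<\varepsilon\le1/2$ and $0<\delta<1$, set
$$\Lambda=\lceil34\varepsilon^{-1}\log N\rceil,\qquad J=\lceil6\varepsilon^{-1}\ln(2N/\delta)\rceil.$$
The procedure $\mathrm{Sum}(\varepsilon,\delta)$ runs $J$ successive passes on the same data with fresh coins. Each sensor outputs the average of its $J$ results. A pass takes $192\Lambda N\bar p+16\Lambda N$ rounds, so the procedure finishes within
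$$T(\varepsilon,\delta)=192\,\Lambda JN\log N=O\!\left(\varepsilon^{-2}N\log^2N\,\log\frac N\delta\right)\tag{3}$$
rounds.

### B. Convergence Analysis

We first suppose that $j^*$ is always found correctly. Appendix A implements this step with short messages. In Lemmas 1–4, fix a contact sequence with connected rounds and a phase $p<\bar p$. Condition on everything before the phase. "Owner" refers to the start of the phase unless stated otherwise, and $\nu$ is the number of owners.

**Lemma 1.** *The phase has at most $\nu(n-1)$ busy contacts. The set of $j$-free contacts is determined by the slots $\sigma_i$ of the owners $i<j$.*

*Proof.* Every busy contact gives a sensor one of the $\nu$ packets that it lacked, which proves the first claim.

For the second, consider only the labels smaller than $j$. If two sensors in contact differ on these labels, the smallest differing one is copied. Otherwise none of them is copied. Label $i$ is released at the end of slot $\sigma_i$, whatever its probe found. So the holdings of these labels evolve as a function of the stated slots. A contact is $j$-free exactly when its two sensors agree on these labels. ∎

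Fix an owner $j$ and any slot $s$. A *chain from $u$ to $v$* is a nonempty sequence of $j$-free contacts of slot $s$, in increasing temporal order, in which the first contains $u$, the last contains $v$, and consecutive contacts share a sensor. A *loop* is a chain from $j$ to $j$. Let $U_s(j)$ consist of $j$ and all sensors that belong to a contact of some loop. By Lemma 1, the sets $U_1(j),\dots,U_M(j)$ do not depend on $\sigma_j$ or on the heads.

Two properties follow from step 2.

- **(a)** Any answer that $j$ obtains is a head in $U_{\sigma_j}(j)$. Indeed, the contacts that carried the probe to that head and the answer back to $j$ form a loop.
- **(b)** Suppose that no other owner draws $\sigma_j$ and that $U_{\sigma_j}(j)$ contains a head other than $j$. Then $j$ obtains an answer. Indeed, the probe is served at every contact of a loop through that head, and an answer accompanies it from the head onward.

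The next lemma says that $U_s(j)$ can be small only if $j$ is cut off in most rounds.

**Lemma 2.** *In all but at most $2|U_s(j)|$ rounds of slot $s$, the component of $j$ in the graph of that round's $j$-free contacts is contained in $U_s(j)$.*

*Proof.* Number the rounds of the slot $1,\dots,D$. For $v\ne j$, let $f(v)$ be the earliest round in which a chain from $j$ to $v$ ends. Let $g(v)$ be the latest round in which a chain from $v$ to $j$ starts. Use $+\infty$ and $-\infty$, respectively, if there is no such chain. Put $f(j)=0$, $g(j)=D+1$ and
$$Z_r=\{v:f(v)<r<g(v)\}.$$
Then $j\in Z_r$ for every round $r$.

Let $\{u,v\}$ be a $j$-free contact of round $r$ with $u\in Z_r$. Concatenate a chain from $j$ to $u$ that ends before round $r$, this contact, and a chain from $u$ to $j$ that starts after round $r$. If $u=j$, use the contact alone. The result is a loop, so $v\in U_s(j)$ and $f(v)\le r\le g(v)$. Thus $v\in Z_r$ unless $r\in\{f(v),g(v)\}$.

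Exclude the rounds $f(v)$ and $g(v)$ for all $v\in U_s(j)$. In any remaining round $r$, every $j$-free neighbor of a member of $Z_r$ lies in $Z_r\cap U_s(j)$. The whole component of $j$ therefore lies in $U_s(j)$. ∎

A load is *lost* if it is placed in a packet that does not reach its addressee during the phase.

**Lemma 3.** *The load of any given owner is lost with probability at most $(\nu+\kappa)/(16M)$.*

*Proof.* Fix an owner $j$. Condition on the set $H$ of heads and on the slots of the other owners. All the sets $U_s(j)$ are then fixed, while $\sigma_j$ is still uniform. Call slot $s$ *dangerous* if, for some head $v$, it is the last slot with $v\in U_s(j)$. There are at most $|H|$ dangerous slots.

Suppose that $\sigma_j$ is not dangerous and that $j$ addresses its packet to $v$. By (a), $v\in U_{\sigma_j}(j)$, so $v\in U_s(j)$ for some $s>\sigma_j$. Slot $s$ therefore contains a chain from $j$ to $v$, and $j$ holds its packet before this chain starts. If exactly one sensor in a $j$-free contact holds packet $j$, then $j^*=j$ and the packet is copied. By induction along the chain, the packet reaches $v$.

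The loss probability is thus at most $E[|H|]/M$, and $E[|H|]\le(\nu+\kappa)/16$. ∎

**Lemma 4.** *If $\nu\le M/16$, the expected number of owners after the phase is at most $\nu/4+\kappa/16+96$.*

*Proof.* Call a pair $(j,s)$ *thin* if $U_s(j)$ contains fewer than $48$ owners and also fewer than $48N/\kappa$ sensors. By (b), each owner after the phase is of at least one of four kinds.

*Heads.* Their expected number is at most $(\nu+\kappa)/16$.

*Owners that share their slot with another owner.* Their expected number is at most $\nu^2/M\le\nu/16$.

*Owners $j$ for which $(j,\sigma_j)$ is not thin and $U_{\sigma_j}(j)$ contains no head.* The heads are independent of the slots, and every sensor is a head with probability at least $\kappa/(16N)$. Given the slots, a set that is not thin contains no head with probability at most
$$\max\left\{(15/16)^{48},\ \left(1-\frac{\kappa}{16N}\right)^{48N/\kappa}\right\}\le e^{-3}<\frac1{16}.$$
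The expected number of this kind is at most $\nu/16$.

*Owners $j$ for which $(j,\sigma_j)$ is thin.* Let $\Theta$ count the thin pairs over all owners and all slots. If $(j,s)$ is thin, then $2|U_s(j)|<D/2$. Idle contacts are $j$-free. So by Lemma 2, in at least $D/2$ rounds of slot $s$, the component of $j$ in the graph of idle contacts has fewer than $48$ owners.

In a connected round with $\beta$ busy contacts, the graph of idle contacts has at most $\beta+1$ components. At most $48(\beta+1)$ owners therefore lie in components with fewer than $48$ owners. Summing over the $MD$ rounds and using Lemma 1 gives, in every realization,
$$\Theta D/2\le48(\nu N+MD),\qquad\text{that is,}\qquad\Theta\le\nu\kappa/2+96M.$$
The event that $(j,s)$ is thin is independent of $\sigma_j$. The expected number of the fourth kind is hence
$$E[\Theta]/M\le\nu/(2\Lambda)+96\le\nu/16+96.$$
Adding the four bounds proves the lemma. ∎

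**Theorem 1.** *Under Assumption 1, $\mathrm{Sum}(\varepsilon,\delta)$ finishes within the number of rounds in (3) and can be implemented with the following properties.*

1. *A contact consists of $O(\log N)$ alternating messages. Together they carry at most one partial sum of the $z_j$ and $O\big(\log N\,\log\frac{NB}{\varepsilon\delta}\big)$ control bits. A sensor stores at most $n$ packets.*
2. *In every execution, sensor $i$ outputs $\sum_j\omega_{ij}z_j$, where the weights $\omega_{ij}\in[0,1]$ depend only on the contacts and the coins.*
3. *If Assumptions 2 and 3 also hold, then with probability at least $1-\delta$ the weights do not depend on $i$ and*
$$1-\varepsilon\le\omega_{ij}\le1\quad\text{for all }i,j.\tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Within a pass, the data are only added and copied. Integer data of $d$ bits give partial sums of $d+\log N$ bits, so the theorem does not rely on infinite precision.

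## IV. Near-Centralized Distributed Kalman Filtering

### A. The Filter

Suppose that each sensor knows $A$, $Q$ and $S$ as well as its own measurement model. Remark 2 gives a variant that does not need $S$.

We process the samples in blocks of length $L\ge1$. The case $L=1$ is the setting of [1], in which communication finishes between consecutive samples. Longer blocks allow slower communication.

The steady-state filter can be written as a sum of local filters, as in [23]. Here the weights are not known in advance, so we keep enough information to correct for them afterwards. By the Cayley–Hamilton theorem, there are scalars $\phi_a(l)$ with
$$F^l=\sum_{a=0}^{m-1}\phi_a(l)F^a,\qquad l\ge0.$$

> **Algorithm 2: Distributed Kalman filter at sensor $i$**
>
> Set $\hat x^i_0=0$. At each time $k=L,2L,\dots$:
>
> 1. Compute $q_{i,a}=\sum_{l=0}^{L-1}\phi_a(l)u_i(k-l)$ for $a=0,\dots,m-1$.
> 2. Before sample $k+L$, run $\mathrm{Sum}(\varepsilon,\delta)$ on $z_i=(S_i,q_{i,0},\dots,q_{i,m-1})$. Call the output $(\hat S,\hat q_0,\dots,\hat q_{m-1})$.
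> 3. If $\hat S\ge S/2$, set
> $$\hat x^i_k=F^L\hat x^i_{k-L}+\sum_{a=0}^{m-1}F^aPS\hat S^+\hat q_a.\tag{5}$$
> Otherwise set $\hat x^i_k=A^L\hat x^i_{k-L}$.

A data vector has at most $2m^2$ entries, whatever $n$ and $L$ are.

### B. Mean-Square Performance

Unequal weights cost accuracy only to second order. The next lemma is a Kantorovich-type bound, familiar from the efficiency of least squares [24].

**Lemma 5.** *Let $\omega_j\in[0,1]$ and $\hat S=\sum_j\omega_jS_j\ge S/2$. Then*
$$S\hat S^+\sum_j\omega_ju_j(k)=Sx(k)+\xi(k),$$
*where $\xi(k)$ is a linear function of the $v_j(k)$ with covariance $\Xi\le2S$. If all $\omega_j\ge1-\varepsilon$, with $\varepsilon\le1/2$, then $\Xi\le(1+\varepsilon^2/2)S$.*

*Proof.* Since $S/2\le\hat S\le S$, the two matrices have the same range and $S\hat S^+\hat S=S$. This gives the identity, with
$$\Xi=S\hat S^+\Big(\sum_j\omega_j^2S_j\Big)\hat S^+S.$$
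Restrict all matrices to the range of $S$. Put $X=S^{-1/2}\hat SS^{-1/2}$ and $Y=S^{-1/2}(\sum_j\omega_j^2S_j)S^{-1/2}$, so that $S^{-1/2}\Xi S^{-1/2}=X^{-1}YX^{-1}$. The first bound follows from $Y\le X$ and $X\ge I/2$.

For $\omega\in[1-\varepsilon,1]$ we have $\omega^2\le(2-\varepsilon)\omega-(1-\varepsilon)$. Hence
$$X^{-1}YX^{-1}\le(2-\varepsilon)X^{-1}-(1-\varepsilon)X^{-2}\le\frac{(2-\varepsilon)^2}{4(1-\varepsilon)}I\le\Big(1+\frac{\varepsilon^2}2\Big)I.\qquad∎$$

**Theorem 2.** *Consider the model of Section II-A under Assumptions 1–3. Let*
$$0<\eta\le\tfrac14,\qquad\varepsilon=\sqrt\eta,\qquad0<\delta\le\frac{\theta\eta}{8\gamma^L},$$
*and suppose that $T(\varepsilon,\delta)$ rounds fit into $L$ sampling periods. Choose $c_\Pi\ge0$ with $\Pi_0\le c_\Pi P$. Then Algorithm 2 satisfies, for every sensor $i$ and every integer $b\ge0$,*
$$E\big[(x(bL)-\hat x^i_{bL})(x(bL)-\hat x^i_{bL})'\big]\le\big(1+\eta+c_\Pi(1-\theta/2)^b\big)P.\tag{6}$$

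*Proof.* See Appendix B. ∎

The expectation in (6) includes the runs in which the summation fails. This matters for unstable plants, where rare failures could otherwise make the mean-square error diverge.

**Corollary 1.** *Consider the model of Section II-A under Assumptions 1–3, and let $0<\eta\le1/4$.*

1. *The bound (6) is attained at every sample with $O\big(\eta^{-1}N\log^2N\,\log\frac{N\gamma}{\theta\eta}\big)$ rounds per sample.*
2. *Let $L=T(\sqrt\eta,\theta\eta/16)$. If $\gamma^{2L}\le1+\eta$, then one round per sample gives every sensor an estimate of the current state with error covariance at most $\big((1+\eta)^2+o(1)\big)P$ as $k\to\infty$.*

*Proof.* For part 1, take $L=1$ and $\delta=\theta\eta/(8\gamma)$.

For part 2, we have $\gamma^L\le2$, so $\delta=\theta\eta/16$ is admissible. At any time $k$, the sensor has some $\hat x^i_{bL}$ with $l=k-bL<2L$. It reports $A^l\hat x^i_{bL}$. By (2), this prediction multiplies the bound (6) by at most $\gamma^{2L}$. ∎

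**Corollary 2.** *Consider the model of Section II-A under Assumptions 1 and 2, and let $0<\eta\le1/4$. Let the contacts follow the randomized gossip model. The graph may change at every tick, in any manner fixed in advance, provided that it is always connected and has degrees at most a known $\Delta$. Then (6) is attained with $L=1$ and*
$$K=O\Big(\Delta\,\eta^{-1}N^2\log^2N\,\log^2\frac{N\gamma}{\theta\eta}\Big)$$
*pairwise exchanges per sample in the whole network.*

*Proof.* Put $\delta=\theta\eta/(8\gamma)$ and $T=T(\sqrt\eta,\delta/2)$. Let a round consist of $B=\lceil\frac12N\Delta\ln(2NT/\delta)\rceil$ ticks.

Suppose that the contacts made so far in a round form $c$ components. The current graph has at least $c-1$ edges between different components, and each edge is chosen with probability at least $2/(n\Delta)$. Each tick therefore multiplies $E[c-1]$ by at most $1-2/(n\Delta)$. So a round is disconnected with probability at most $ne^{-2B/(n\Delta)}\le\delta/(2T)$.

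By Theorem 1 and a union bound, each run of $\mathrm{Sum}(\sqrt\eta,\delta/2)$ satisfies (4) with probability at least $1-\delta$, conditionally on the earlier runs. Appendix B uses only this fact and part 2 of Theorem 1. Take $K=BT$. ∎

**Remark 2.** For $L=1$, sensors that do not know $S$ can sum $(S_i,u_i(k))$ to obtain $(\hat S,\hat u)$ and run the information filter
$$\hat P_k^{-1}=h(\hat P_{k-1})^{-1}+\hat S,\qquad\hat x_k=A\hat x_{k-1}+\hat P_k(\hat u-\hat SA\hat x_{k-1}),$$
from $\hat x_0=0$ and $\hat P_0=\Pi_0$. Since $\sum_j\omega_{ij}^2S_j\le\hat S$, induction shows that $\hat P_k$ always bounds the error covariance given the contacts and coins. Let $P_k$ be the centralized covariance with the same initialization. As long as (4) holds, we have $\hat S\ge(1-\varepsilon)S$, and induction gives $\hat P_k\le P_k/(1-\varepsilon)$. Under Assumptions 1–3, this holds up to time $k$ with probability at least $1-k\delta$.

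## V. Examples and Lower Bounds

**Example 1 (fast plant).** Let $m=1$, $A=0$ and $Q=C_i=R_i=1$. Then $P=1/(n+1)$, and we may take $\theta=1$ and $\gamma=n+1$. Each sensor must estimate $x(k)$ before sample $k+1$.

**Theorem 3.** *In Example 1 with $n\ge3$, allow neighbors to share their measurements for free at each sampling instant.*

1. *On a path, there is a sequence of connected rounds such that, with $T$ rounds per sample, every algorithm has mean-square error at least $1/(T+3)$ at some sensor.*
2. *Under randomized gossip on a fixed ring, every algorithm has mean-square error at least $1/(4+2K/n)$ at every sensor.*
3. *On the same ring, Algorithms 1 and 2 of [1] have mean-square error at least $1/\big(18\sqrt{1+K/n}\big)$ at every sensor, even if their common gain is retuned.*

*Parts 1 and 2 hold even with messages of unlimited length.*

*Proof.* See Appendix C. ∎

For fixed $\eta$ and $N=O(n)$, part 1 shows that the $O(n\log^3n)$ rounds of Corollary 1 are optimal up to the logarithms. On the ring, the exchanges needed for error $(1+\eta)P$ compare as follows.

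| Method | Pairwise exchanges per sample |
|---|---|
| Filters of [1] | $\Omega(n^3)$ |
| Algorithm 2 of this paper | $O(n^2\log^4n)$ |
| Any algorithm | $\Omega(n^2)$ |

The upper bound remains valid if the ring is rewired at every tick, as in Corollary 2.

**Example 2 (slow plant).** Let $m=1$, $A=C_i=1$ and $R_i=R$. Then $P(P+Q)=QR/n$. Put $\tau=P/Q$, which is roughly the memory of the centralized filter in samples. We may take $\gamma=1+1/\tau$ and $\theta=1/(1+\tau)$. Part 2 of Corollary 1 applies once $\tau\ge1$ and
$$\tau\ge c\,\eta^{-2}N\log^2N\,\log(N\tau/\eta)$$
for an absolute constant $c$. Thus one round per sample gives near-centralized real-time accuracy when the filter memory exceeds $N$ by a polylogarithmic factor.

## VI. Conclusions

With two-way contacts and connected rounds, oblivious topology changes do not force a quadratic cost on distributed Kalman filtering. Sensors with identifiers, a common clock and a linear bound on $n$ reach near-centralized accuracy in a nearly linear number of rounds using short messages. In the worst case, unlimited messages would save only logarithmic factors at fixed accuracy.

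The result is a scaling law. Its constants are large, and we do not claim an advantage for small networks. Each sensor may have to store $n$ packets, and a link must last for a dialogue of $O(\log N)$ messages. We have not obtained exact sums in nearly linear time. The analysis also does not cover one-way links or a topology that reacts to the sensors' coins.

## Appendix A: Proof of Theorem 1

*Form of the output.* At the start of each phase, the loads are sums of the $z_j$ over pairwise disjoint index sets. This is true initially. It is preserved because a load is either kept or placed in one packet with one address, and the addressee adds it at most once. Each pass therefore returns to each sensor a sum over a subset of the indices. No decision depends on the data. Averaging the passes proves part 2. This argument needs neither connectivity nor a correct value of $j^*$.

Now fix a contact sequence with connected rounds, as Assumptions 2 and 3 permit. Consider the ideal execution, in which $j^*$ is always correct.

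*Number of owners.* For $0\le p\le\bar p$, let $\nu_p$ be the number of owners at the start of phase $p$, where $\bar p$ denotes the final phase. Put $\kappa_p=N/2^p$, so that $\kappa_{\bar p}=256$. Define
$$G_p=\{\nu_l\le\Lambda\kappa_l/16\text{ for all }l<p\},\qquad e_p=E[\nu_p\mathbf 1_{G_p}].$$
We claim that $e_p\le\kappa_p$. This holds for $p=0$. If it holds for some $p<\bar p$, then Lemma 4 applies on $G_{p+1}$, an event determined at the start of phase $p$. Since $\kappa_p\ge512$,
$$e_{p+1}\le\frac{e_p}4+\frac{\kappa_p}{16}+96\le\frac{5\kappa_p}{16}+96\le\frac{\kappa_p}2.$$
This proves the claim. Markov's inequality now gives $\Pr(G_p\setminus G_{p+1})\le16/\Lambda$ for $0\le p\le\bar p$.

*Final phase.* Let $\mathcal Y$ be the set of the $\min\{\nu_{\bar p},16\Lambda\}$ smallest labels. Suppose that no label of $\mathcal Y$ is copied during some round. Then the holdings of these labels are constant during the round and agree across every contact. By connectivity, every sensor already holds all of $\mathcal Y$. At most $16\Lambda(n-1)$ copies are possible, so everyone holds $\mathcal Y$ when the phase ends.

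All sensors thus output the same sum. On $G_{\bar p+1}$ we have $\nu_{\bar p}\le16\Lambda$, so this sum includes every remaining load.

*One pass.* Fix $j$. If $z_j$ has survived to the start of phase $p<\bar p$, it belongs to the load of exactly one owner, determined by the earlier phases. By Lemma 3, the probability that $G_p$ holds and $z_j$ is lost in phase $p$ is at most
$$\frac{e_p+\kappa_p}{16\Lambda\kappa_p}\le\frac1{8\Lambda}.$$
Consequently $z_j$ is missing from the output with probability at most
$$\frac{16(\bar p+1)}\Lambda+\frac{\bar p}{8\Lambda}\le\frac{17\log N}\Lambda\le\frac\varepsilon2.$$

*All passes.* Given the contact sequence, the passes are independent. By the Chernoff bound, $z_j$ is missing from at least $\varepsilon J$ of them with probability at most $e^{-\varepsilon J/6}\le\delta/(2N)$. So the ideal execution satisfies part 3 with probability at least $1-\delta/2$.

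*Finding $j^*$.* Let the identifiers have $d_0=O(\log N)$ bits, and write $T=T(\varepsilon,\delta)$. Let $p_0$ be the smallest prime exceeding both $2^{d_0}$ and $2NTB(d_0+1)/\delta$.

To test whether two sets of labels are equal, one sensor draws $t$ uniformly modulo $p_0$. It sends $t$ and the product $\prod(t-j)\bmod p_0$ over its set. The other sensor replies whether its own product agrees. Equal sets always pass. Distinct sets give distinct polynomials of degree at most $N$, so they pass with probability at most $N/p_0$.

The sensors first test their whole sets. If these differ, they find $j^*$ by binary search, each time testing the lower half of the current range of labels. They then tell each other whether they hold the packet found, and copy it if exactly one does. This takes at most $d_0+1$ tests. Probes, answers and addresses add $O(\log N)$ bits. Since $\log p_0=O(\log\frac{NB}{\varepsilon\delta})$, part 1 follows.

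There are at most $TB(d_0+1)$ tests in total, so some test errs with probability at most $\delta/2$. Otherwise the execution coincides with the ideal one that has the same heads and slots. This proves part 3. ∎

## Appendix B: Proof of Theorem 2

Fix a sensor $i$. Let $\Sigma_b$ be the covariance of its zero-mean error at time $bL$, given the contacts and coins. By Assumption 2, this conditioning does not change the law of the plant variables. The matrix $\Sigma_b$ depends only on the weights of the first $b$ runs.

Suppose that the test $\hat S\ge S/2$ succeeds in block $b$. By the definition of $\phi_a$ and Lemma 5, the update (5) equals $L$ steps of
$$\hat x_t=F\hat x_{t-1}+P\big(Sx(t)+\xi(t)\big).$$
The error $\tilde x_t=x(t)-\hat x_t$ therefore obeys
$$\tilde x_t=F\tilde x_{t-1}+(I-PS)w(t-1)-P\xi(t).$$
If $\Xi\le cS$ with $c\ge1$, then (1) bounds the covariance of the two noise terms by $c(P-FPF')$. Summing over the block gives
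$$\Sigma_b\le\Phi_c(\Sigma_{b-1}),\qquad\Phi_c(X):=F^LX(F^L)'+c\big(P-F^LP(F^L)'\big).$$

Put $c_0=1+\eta/2$. There are three cases.

- If (4) holds in run $b$, the test succeeds and Lemma 5 gives $\Sigma_b\le\Phi_{c_0}(\Sigma_{b-1})$.
- If (4) fails and the test succeeds, then $\Sigma_b\le\Phi_2(\Sigma_{b-1})\le\Phi_{c_0}(\Sigma_{b-1})+P$.
- If the test fails, then $\Sigma_b=h^L(\Sigma_{b-1})$.

Conditionally on the earlier runs, the last two cases have total probability at most $\delta$. The maps $\Phi_{c_0}$ and $h^L$ are affine and monotone, so $X_b=E[\Sigma_b]$ satisfies
$$X_b\le\Phi_{c_0}(X_{b-1})+\delta\big(P+h^L(X_{b-1})\big).$$
Suppose that $X_{b-1}\le cP$ with $c\ge c_0$. By (2) and the choice of $\delta$,
$$X_b\le\big(c_0+(1-\theta)(c-c_0)+2\delta c\gamma^L\big)P\le\psi(c)P,$$
where
$$\psi(c)=\big(1-\theta(1-\eta/4)\big)c+\theta c_0.$$
The slope of $\psi$ lies in $[0,1-\theta/2]$. Its fixed point $c^*=(1+\eta/2)/(1-\eta/4)$ lies in $[c_0,1+\eta]$. Since $X_0=\Pi_0\le(c^*+c_\Pi)P$, induction gives $X_b\le\big(c^*+c_\Pi(1-\theta/2)^b\big)P$. This proves (6). ∎

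## Appendix C: Proof of Theorem 3

In Example 1, $x(k)$ is independent of all earlier measurements. If only $d$ of the current measurements can influence a sensor, its mean-square error given the contacts is at least $1/(1+d)$.

*Part 1.* Let every round consist of $\{1,2\},\{2,3\},\dots,\{n-1,n\}$, in this order. Information moves toward sensor 1 by one hop per round. Including the free exchange, $d\le T+2$ at that sensor.

*Part 2.* Trace the $K$ ticks backward from sensor $i$. The sensors that can influence it form an arc, and each tick extends this arc by one sensor with probability at most $2/n$. Including the free exchange, $E[d]\le3+2K/n$. Jensen's inequality gives the bound.

*Part 3.* In both algorithms the output of sensor $i$ is a multiple of $\sum_ja_jy_j(k)$, where $a$ is a probability vector determined by the contacts. In Algorithm 1 of [1], $a$ is row $i$ of the product of the $K$ averaging matrices. In Algorithm 2 of [1], this row is further averaged over three adjacent positions. Given the contacts, the statistic equals $x(k)$ plus independent noise of variance $\|a\|^2\le1$. The mean-square error is therefore at least
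$$E\frac{\|a\|^2}{1+\|a\|^2}\ge\frac12E\|a\|^2\ge\frac12\|E[a]\|^2.$$

The mean averaging matrix describes a walk that moves in each direction with probability $1/(2n)$. Hence $E[a]$ is the law of $i+Z$ modulo $n$, where $Z$ is an integer random variable with mean zero and variance at most $\rho^2=1+K/n$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\rho+1\le5\rho$ positions. The Cauchy–Schwarz inequality gives $\|E[a]\|^2\ge9/(80\rho)>1/(9\rho)$, which proves part 3. ∎
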